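# Self-Fulfilling Curvature Scales: Exact Sharpness Selection by Curvature-Scaled SAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-Scaled SAM (CS-SAM) divides its perturbation and its step by an $(L_0,L_1)$ or $(H_0,H_1)$ curvature bound. Existing guarantees assume that this bound is true, which excludes the sharp minimizers that SAM is meant to leave. We ask what the method does when the bound is false, and show that its trajectory enforces a relation of the assumed form. Near a manifold of minimizers of any codimension, and for large $L_1$ or $H_1$, the curvature along the trajectory obeys a law set by the user's hyperparameters. With the gradient scale, the iterates travel along the manifold and converge to a minimizer whose sharpness *equals* a prescribed value, while the loss gap decays as $\Theta(1/t^2)$. We determine the critical $L_1$ for this exact selection: locally, it occurs on an open set of initializations above that value and on a null set below it. With the loss scale, the iterates converge linearly and undershoot the prescribed value by an explicit amount of order $1/H_1$. The results include smoothly clipped gradient descent as the case of zero perturbation.

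## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) is designed to steer training away from sharp minimizers. Oikonomou and Loizou (2026) recently proposed the variant

$$
y_t=x_t+\frac{\rho}{M(x_t)}\nabla f(x_t),\qquad x_{t+1}=x_t-\frac{\gamma}{M(y_t)}\nabla f(y_t),\tag{CS-SAM}
$$

where $\rho\ge0$, $\gamma>0$, and $M$ is one of the scales

$$
M_L(x)=L_0+L_1\|\nabla f(x)\|,\qquad M_H(x)=H_0+H_1(f(x)-f_\star),\qquad f_\star=\inf f .
$$

They prove convergence when $\|\nabla^2f\|\le M$ everywhere, that is, under $(L_0,L_1)$-smoothness (Zhang et al., 2020) or $(H_0,H_1)$-smoothness (Alimisis et al., 2026). Their analysis controls the relative gradient distortion

$$
D_t=\frac{\|\nabla f(y_t)-\nabla f(x_t)\|}{\|\nabla f(x_t)\|}.
$$

At a global minimizer, the assumption says that the sharpness $\|\nabla^2f\|$ is at most $L_0$ or $H_0$. The theory thus concerns landscapes on which no minimizer is too sharp for the method. Even $f(u,v)=\frac12(uv-1)^2$ has minimizers of unbounded sharpness, and in practice the constants are tuned rather than verified. This leads to our question:

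> *What does CS-SAM do when its curvature scale is wrong?*

### 1.1 Main Contributions

**⋄ Convergence to a prescribed sharpness.** We start CS-SAM with $M_L$ near a minimizer that is too sharp. For every sufficiently large $L_1$, it converges to a minimizer of sharpness exactly $\lambda_\star$, an explicit multiple of $L_0$ (Theorem 3.1). The distance travelled does not vanish as $L_1$ grows, and the distortion stays bounded. A single run with constant parameters therefore both reduces sharpness and converges exactly.

**⋄ Self-fulfilling curvature laws.** After a transient, every iterate satisfies an approximate $(L_0,L_1)$-type *equality*. Running the method with $M_H$ on the same objective produces an $(H_0,H_1)$-type equality instead (Theorem 3.4). The objective need not satisfy either smoothness condition for any constants.

**⋄ A sharp threshold.** Theorem 3.3 gives, in closed form, the value of $L_1$ at which exact selection begins.

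**⋄ A separation between the two scales.** The loss scale misses $\lambda_\star$ by $\Theta(1/H_1)$, and we compute the leading constant. In exchange, it converges linearly (Theorem 3.4).

Table 1 compares these results with the closest earlier ones. Appendix A gives further credit.

**Table 1.** Limit behavior near a manifold of minimizers. Here $\eta$ is the step of gradient descent (GD).

| Method | Iterates converge | Limiting sharpness |
|---|---|---|
| Normalized GD (Arora et al., 2022); fixed-radius SAM (Wen et al., 2023) | keep oscillating | follows a sharpness flow |
| GD on $\ell(uv)$ (Ahn et al., 2023) | yes | within $O(\eta^{1/(\beta-1)})$ of $2/\eta$, for a loss exponent $\beta>1$ |
| GD near the flattest minimizer (MacDonald et al., 2025) | up to a critical step | $2/\eta$ when $\eta$ is tuned to that minimizer |
| CS-SAM, true scale (Oikonomou and Loizou, 2026) | under PL | at most $L_0$ or $H_0$, by assumption |
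| **CS-SAM, false scale $M_L$** | yes, gap $\Theta(t^{-2})$ | **exactly $\lambda_\star$** |
| **CS-SAM, false scale $M_H$** | yes, linearly | $\lambda_\star-\Theta(1/H_1)$ |

## 2 From curvature scales to a target sharpness

This section fixes the setting and studies the method on a quadratic, which is the local model for all later results. The proof is in Appendix C.

### 2.1 Sharp minimizers and the target

Throughout, $L_0,L_1,H_0,H_1>0$ are hyperparameters, with no assumed relation to $f$.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is $C^\infty$, and $\Gamma$ is a smooth embedded submanifold consisting of global minimizers. For each $p\in\Gamma$, we have $\ker\nabla^2f(p)=T_p\Gamma$, and the largest eigenvalue $\lambda(p)$ of $\nabla^2f(p)$ is positive and simple.

Up to the degree of differentiability, this is the setting of Arora et al. (2022). The manifold may be only part of the set of minimizers. We write $e(p)$ for a unit top eigenvector and $\nabla\lambda$ for the gradient of $\lambda$ along $\Gamma$.

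To treat both scales together, set

$$
(M_0,j,\varepsilon)=(L_0,\,1,\,1/L_1)\ \text{ for }M_L,\qquad (M_0,j,\varepsilon)=(H_0,\,2,\,\sqrt{2/H_1})\ \text{ for }M_H .
$$

Let $\theta\ge0$ solve $\theta(1+\theta)=2\rho/\gamma$. The *target sharpness* is

$$
\lambda_\star=\frac{2M_0}{\gamma(1+\theta)}.\tag{1}
$$

Equivalently, $\lambda_\star$ is the positive root of $\frac{\gamma\lambda}{M_0}\bigl(1+\frac{\rho\lambda}{M_0}\bigr)=2$, and $\theta=\rho\lambda_\star/M_0$. This is the stability edge of unnormalized SAM (Agarwala and Dauphin, 2023). Any positive target can be set by choosing $M_0$.

We start near a minimizer $\bar p$ from which the target can be reached.

**Assumption 2.2.** We have $\lambda(\bar p)>\lambda_\star$. The flow $\dot\phi=-\nabla\lambda(\phi)$ on $\Gamma$ with $\phi(0)=\bar p$ reaches, in finite time, a point $p_\star=\phi(\tau_\star)$ with $\lambda(p_\star)=\lambda_\star$.

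The initial point satisfies

$$
0<\|x_0-\bar p\|\le\iota\varepsilon,\qquad |\langle x_0-\bar p,e(\bar p)\rangle|\ge\nu\|x_0-\bar p\|.\tag{2}
$$

Here $\nu\in(0,1]$ is arbitrary and $\iota$ is a small constant. A uniformly random direction meets the second condition with probability tending to one as $\nu\to0$.

### 2.2 The two-cycle on a quadratic

Take $f(x)=\lambda x^2/2$, and put $s=(|x|/\varepsilon)^j$ and $\ell=M_0/\lambda$. Then $M(x)=\lambda(\ell+s)$, and the distortion is $D(\lambda,s)=\rho/(\ell+s)$. One step gives $x^+=(1-Q)x$, where

$$
Q(\lambda,s)=\frac{\gamma}{N(\lambda,s)},\qquad N(\lambda,s)=\frac{\ell}{1+D}+(1+D)^{j-1}s .\tag{3}
$$

Explicitly,

$$
N=\frac{\ell(\ell+s)}{\ell+s+\rho}+s+(j-1)\frac{\rho s}{\ell+s}.
$$

For $s>-\ell$, this function is smooth and concave in $s$, with $\partial_sN\ge1$. Also, $Q(\lambda,0)=\frac{\gamma\lambda}{M_0}\bigl(1+\frac{\rho\lambda}{M_0}\bigr)$.

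Hence $Q(\lambda,\sigma)=2$ defines a smooth function $\sigma(\lambda)$ on a neighborhood of $[\lambda_\star,\infty)$. It has the sign of $\lambda-\lambda_\star$, and $\sigma'(\lambda_\star)>0$. For $\lambda>\lambda_\star$, the points with $s=\sigma(\lambda)$ form a two-cycle.

**Proposition 2.3.** *Let $\lambda>\lambda_\star$, and if $j=2$ assume $Q(\lambda,0)<4$. Put $\psi(s)=s|Q(\lambda,s)-1|^j$ and $\sigma=\sigma(\lambda)$.*

*(i) We have $\psi'(\sigma)=1+j\sigma\,\partial_sQ(\lambda,\sigma)\in(-1,1)$.*

*(ii) The orbits of $\psi$ starting in $(0,\sigma)$ are positive, uniformly bounded, and converge to $\sigma$.*

*(iii) If $j=1$, then $|\psi(s)-\sigma|<|s-\sigma|$ for all positive $s\ne\sigma$.*

On a quadratic, an underestimated scale therefore leads to a permanent oscillation. On a manifold of minimizers, the oscillation lowers $\lambda$, and its amplitude vanishes as $\lambda$ approaches the target.

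## 3 Limiting sharpness and curvature laws

Assumption 2.1 is in force throughout. Constants hidden in $O$, $\Theta$ and $\asymp$ may depend on $f,\bar p,\rho,\gamma,M_0,\nu$. They do not depend on $t$, $L_1$, $H_1$, or the choice of $x_0$ in (2). The proofs are in Appendix D.

### 3.1 The gradient scale: $M=M_L$

**Theorem 3.1.** *Let Assumption 2.2 hold and fix $\nu\in(0,1]$. There is $\iota>0$ such that, for every sufficiently large $L_1$ and every $x_0$ satisfying (2), the following hold for some $t_1=O(\log(1/\|x_0-\bar p\|))$.*

*(i) (Exact selection) The iterates converge to a point $x_\infty\in\Gamma$ with*

$$
\lambda(x_\infty)=\lambda_\star,\qquad \|x_\infty-p_\star\|=O(1/L_1).
$$

*(ii) (Rate) For all $t\ge t_1$,*

$$
\|\nabla^2f(x_t)\|-\lambda_\star\asymp\frac{L_1^2}{L_1^2+t-t_1},\qquad f(x_t)-f_\star\asymp\frac{L_1^2}{(L_1^2+t-t_1)^2}.
$$

*(iii) (Curvature law) For all $t\ge t_1$, we have $D_t\le2\rho/\gamma+O(1/L_1)$ and*

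$$
\frac\gamma2\|\nabla^2f(x_t)\|=\frac{L_0}{1+D_t}+\bigl(L_1+O(1)\bigr)\|\nabla f(x_t)\|.\tag{4}
$$

The equality in (i) holds at finite $L_1$, with no error term, and requires no tuning to a special value determined by $f$. Item (iii) shows that, for $\rho<\gamma/2$ and large $L_1$, the passage from $\bar p$ to $p_\star$ takes place with distortion below one.

In codimension one, the initial point may be far from $\Gamma$.

**Proposition 3.2.** *Let Assumption 2.2 hold with $\dim\Gamma=d-1$. Fix $x_0\notin\Gamma$ from which the gradient flow of $f$ converges to $\bar p$. For every sufficiently large $L_1$, either some iterate lies exactly on $\Gamma$, or items (i)–(iii) hold for some finite $t_1$. In (i), the bound on $\|x_\infty-p_\star\|$ is replaced by $o(1)$ as $L_1\to\infty$.*

We next determine how large $L_1$ must be for exact selection to occur locally. For a set $U$, let $\mathcal E(U)$ be the set of initial points whose iterates all lie in $U$ and converge to a point of $\Gamma$ of sharpness exactly $\lambda_\star$.

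**Theorem 3.3.** *Let $p_\star\in\Gamma$ be any point with $\lambda(p_\star)=\lambda_\star$ and $\nabla\lambda(p_\star)\neq0$. Define*

$$
L_{\rm c}=\frac{\gamma}{\sqrt2}\cdot\frac{(1+\theta)^2\sqrt{1+2\theta}}{1+3\theta+\theta^2}\cdot\frac{\|\nabla\lambda(p_\star)\|}{\lambda_\star}.\tag{5}
$$

*(i) If $L_1>L_{\rm c}$, then $\mathcal E(U)$ has nonempty interior for every neighborhood $U$ of $p_\star$.*

*(ii) If $L_1<L_{\rm c}$, then $\mathcal E(U)$ has Lebesgue measure zero for every sufficiently small neighborhood $U$ of $p_\star$.*

The following heuristic explains the threshold. Let $r$ be the amplitude of the oscillation and $\delta=\lambda-\lambda_\star$. To leading order, $\dot r=r(k\delta-br)$ and $\dot\delta=-mr^2$, where $k,m>0$ and $b$ is proportional to $L_1$. After the time change $d\tau=r\,dt$, this becomes the damped oscillator

$$
\delta''+b\delta'+km\,\delta=0.
$$

The value $L_{\rm c}$ corresponds to critical damping. The friction term is present because $M_L$ grows linearly with the distance from $\Gamma$.

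**Comparison with gradient methods at $\rho=0$.** In this case CS-SAM is the smoothly clipped method of Gorbunov et al. (2025) and Vankov et al. (2025). Here $D_t=0$, $\lambda_\star=2L_0/\gamma$, and $L_{\rm c}=\gamma\|\nabla\log\lambda(p_\star)\|/\sqrt2$. To our knowledge, the three results above are new for this method as well.

### 3.2 The loss scale: $M=M_H$

**Theorem 3.4.** *Let Assumption 2.2 hold with $Q(\lambda(\bar p),0)<4$, and fix $\nu\in(0,1]$. There is $\iota>0$ such that, for every sufficiently large $H_1$ and every $x_0$ satisfying (2), the following hold for some $t_1=O(\log(1/\|x_0-\bar p\|))$.*

*(i) (Undershoot) The iterates converge to a point $x_\infty\in\Gamma$ with $\|x_\infty-p_\star\|=O(H_1^{-1/2})$ and*

$$
\lambda(x_\infty)=\lambda_\star-\frac{\gamma(1+\theta)^3}{4\bigl((1+\theta)^3+\theta\bigr)}\cdot\frac{\|\nabla\lambda(p_\star)\|^2}{\lambda_\star H_1}+O(H_1^{-3/2}).
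$$

*(ii) (Rate) The ratio $(f(x_{t+1})-f_\star)/(f(x_t)-f_\star)$ converges to a limit $1-\Theta(1/H_1)$.*

*(iii) (Curvature law) For all $t\ge t_1$,*

$$
\frac\gamma2\|\nabla^2f(x_t)\|=\frac{H_0}{1+D_t}+(1+D_t)H_1\bigl(f(x_t)-f_\star\bigr)+O(H_1^{-1/2}).\tag{6}
$$

**Comparison with gradient methods at $\rho=0$.** The method now uses a loss-dependent step of the kind studied by Alimisis et al. (2026). The extra hypothesis reads $\lambda(\bar p)<2\lambda_\star$. This is exactly the range in which the two-cycle is linearly attracting, since $\psi'(\sigma)=8/Q(\lambda,0)-3$. The gradient scale needs no such restriction.

## 4 An example

Let $f(u,v)=\frac12(uv-1)^2$ and $\Gamma=\{uv=1,\ u>0\}$. On $\Gamma$, we have $\lambda=u^2+v^2$ and $\|\nabla\lambda\|^2=4(\lambda^2-4)/\lambda$. Since $\lambda$ is unbounded, $f$ is neither $(L_0,L_1)$-smooth nor $(H_0,H_1)$-smooth for any constants.

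Take $\rho=0$ and $\gamma=2$, so that $\lambda_\star=M_0$. Assumption 2.2 holds whenever $2<M_0<\lambda(\bar p)$. With the gradient scale, the limit satisfies $u^2+v^2=L_0$ exactly, and

$$
\|\nabla^2f(x_t)\|=L_0+\bigl(L_1+O(1)\bigr)\|\nabla f(x_t)\|\qquad(t\ge t_1).
$$

The local threshold is $L_{\rm c}=\sqrt{8(L_0^2-4)/L_0^3}$. With the loss scale and $\lambda(\bar p)<2H_0$,

$$
\|\nabla^2f(x_t)\|=H_0+H_1f(x_t)+O(H_1^{-1/2})\qquad(t\ge t_1).
$$

In both runs the curvature sweeps an interval of length close to $\lambda(\bar p)-M_0$. A plot of curvature against gradient norm, or against loss, then reproduces the line that was supplied to the optimizer. Such a plot, taken along a curvature-scaled run, cannot by itself certify the corresponding smoothness condition.

## 5 Conclusion

When a curvature scale is false, its constant term acts as a target for the sharpness and its slope acts as friction. The gradient scale can reach the target exactly, while the loss scale passes it by a computable amount.

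The analysis is deterministic and requires a simple top eigenvalue. Theorems 3.1 and 3.4 also require a large slope. We leave open eigenvalue crossings, distant initialization in higher codimension, and the borderline case $L_1=L_{\rm c}$.

# Supplementary Material

Appendix A discusses related work. Appendix B contains the lemmas shared by both scales. Appendices C and D prove the results of Sections 2 and 3.

## A Further Related Work

**Drift along minimizers.** Arora et al. (2022) proved that normalized GD, with small injected noise, follows a sharpness flow. They also related the two-step average of the square root of the loss to the sharpness, which is a precursor of (4). Bartlett et al. (2023) and Wen et al. (2023) established the drift for SAM. Damian et al. (2023) explained the stabilizing role of the cubic term in GD, and Caporali et al. (2026) obtain a drift from damped Polyak steps. Lemma B.1 uses the same mechanism. Our results follow the drift until the oscillation dies out and identify its endpoint.

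**Quasi-static descriptions.** That curvature adjusts to the effective step size is the edge-of-stability principle of Cohen et al. (2021, 2025). The picture of a slowly moving two-cycle is due to Ma et al. (2022). Ahn et al. (2023) and Song and Yun (2023) made it rigorous for specific models. For GD on $\ell(uv)$, Ahn et al. assume $\ell'(z)/z\le1-c|z|^\beta$ near zero, with $\beta>1$. Our loss scale is analogous to $\beta=2$, and our gradient scale to the excluded endpoint $\beta=1$. Here the damping comes from the algorithm, so no such assumption on the objective is needed.

**Limiting sharpness.** Bolte et al. (2025) derive stability inequalities at the limits of convergent methods. MacDonald et al. (2025), MacDonald and Vidal (2026), and Gan (2026) analyze constant-step GD through bifurcation theory. In the critical regime of MacDonald and coauthors, the limit has sharpness $2/\eta$ because $\eta$ is matched to the flattest minimizer. In Theorem 3.1, every target satisfying Assumption 2.2 is attained.

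## B Auxiliary lemmas

**Conventions.** The positive constants $c,C$ may change from line to line and do not depend on $\varepsilon$. A superscript $+$ denotes the value after one step.

Near a compact set $\mathcal K\subset\Gamma$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth. We write

$$
x=p+v,\qquad p=\pi(x),\qquad v=a\,e(p)+w,\qquad w\perp e(p).
$$

Let $A=\nabla^2f(p)$, $\lambda=\lambda(p)$ and $\delta=\lambda-\lambda_\star$. One step has the form

$$
x^+=x-\eta\nabla f(x+\alpha\nabla f(x)),
$$

with $\alpha=\rho/M(x)\in[0,\rho/M_0]$ and $\eta=\gamma/M(y)\in(0,\gamma/M_0]$. Put $q=\eta\lambda(1+\alpha\lambda)$.

**Lemma B.1.** *There is a smooth function $\beta(p,\alpha,\eta)$ such that, uniformly for $p\in\mathcal K$, small $v$, and $\alpha,\eta$ in these ranges,*

$$
\begin{aligned}
a^+&=(1-q)a+\beta a^2+O(\|v\|\|w\|+\|v\|^3),\\
w^+&=\bigl(I-\eta A(I+\alpha A)\bigr)w+O(\|v\|^2),\\
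p^+&=p-\tfrac\eta2(1+\alpha\lambda)^2a^2\,\nabla\lambda(p)+O(\|v\|\|w\|+\|v\|^3).
\end{aligned}
$$

*Proof.* Treat $\alpha,\eta$ as free parameters, so that the step is smooth in $(x,\alpha,\eta)$. We have $y-p=(I+\alpha A)v+O(\|v\|^2)$ and

$$
\nabla f(y)=A(y-p)+\tfrac12\nabla^3f(p)[y-p,y-p]+O(\|v\|^3).
$$

Let $P$ be the orthogonal projection onto $T_p\Gamma$. Then $PA=0$, and differentiating the simple eigenvalue gives $P\nabla^3f(p)[e,e]=\nabla\lambda(p)$. The normal and tangential parts of $x^+-p$ are therefore

$$
\begin{aligned}
n_\perp&=(I-\eta A(I+\alpha A))v+O(\|v\|^2),\\
n_\parallel&=-\tfrac\eta2(1+\alpha\lambda)^2a^2\nabla\lambda+O(\|v\|\|w\|+\|v\|^3).
\end{aligned}
$$

We have $\pi(p+n_\perp)=p$, and the Jacobian of $\pi$ is $P+O(\|v\|)$ between $p+n_\perp$ and $x^+$. Hence $p^+=p+n_\parallel+O(\|v\|^3)$.

It follows that $v^+=n_\perp+O(\|v\|^3)$ and $e(p^+)=e(p)+O(\|v\|^2)$. This gives the linear terms of $a^+$ and $w^+$. The quadratic Taylor term of the smooth map $(a,w)\mapsto a^+$ is $\beta a^2+O(\|v\|\|w\|)$, which defines $\beta$. ∎

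We remove the term $\beta a^2$ at the threshold by the usual substitution for a flip bifurcation (Kuznetsov, 1998). With $\beta_0(p)=\beta(p,\rho/M_0,\gamma/M_0)$, set

$$
r=\bigl|a-\tfrac12\beta_0(p)a^2\bigr|,\qquad s=(r/\varepsilon)^j,\qquad\omega=\|w\|/r .
$$

These quantities do not depend on the sign chosen for $e(p)$. From now on, $Q$, $N$ and $D$ are evaluated at $(\lambda,s)$.

**Lemma B.2.** *Fix $S$. For $p\in\mathcal K$, $s,\omega\le S$, and small $r>0$,*

$$
M(x)=M_0+\lambda s+O(s(\omega+r)),\qquad q=Q+O(s(\omega+r)),\tag{7}
$$

$$
r^+=r\,\bigl|Q-1+O\bigl((s+r)(\omega+r)+r|\delta|\bigr)\bigr|,\tag{8}
$$

$$
\|w^+\|\le\max\{1-c,\ (1-c)q-1\}\,\|w\|+Cr^2,\tag{9}
$$

$$
p^+=p-h\bigl(\nabla\lambda(p)+O(\omega+r)\bigr),\qquad h=\frac{Q(1+D)}{2\lambda}r^2\asymp r^2.\tag{10}
$$

*Proof.* Taylor expansion gives

$$
\|\nabla f(x)\|=\lambda r(1+O(\omega+r)),\qquad f(x)-f_\star=\tfrac12\lambda r^2(1+O(\omega+r)).\tag{11}
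$$

The same formulas hold at $y$, with the extra factors $1+\alpha\lambda$ and $(1+\alpha\lambda)^2$ respectively. This yields the expansion of $M(x)$, then $\alpha\lambda=D+O(s(\omega+r))$, and then

$$
M(y)=M_0+\lambda(1+D)^js+O(s(\omega+r)).
$$

Thus (7) holds, and (10) follows from Lemma B.1.

Let $\tilde a=a-\frac12\beta_0a^2$. By Lemma B.1,

$$
\tilde a^+=(1-q)\tilde a+\Bigl[\beta+\tfrac12\beta_0\bigl((1-q)-(1-q)^2\bigr)\Bigr]a^2+O(r^2(\omega+r)).
$$

The bracket vanishes when $q=2$ and $\beta=\beta_0$. Since $q-2=O(s+|\delta|)$ and $\beta-\beta_0=O(s)$, the bracket is $O(s+|\delta|)$. This proves (8).

Finally, $\eta\ge c$ because $s\le S$. Every other nonzero eigenvalue $\lambda_i$ of $A$ lies in $[c,(1-c)\lambda]$. Hence $\eta\lambda_i(1+\alpha\lambda_i)\in[c,(1-c)q]$, which gives (9). ∎

For the rest of this appendix, assume the hypotheses of Theorem 3.1 or Theorem 3.4. By uniqueness of solutions, $\nabla\lambda\ne0$ on the arc $\phi([0,\tau_\star])$. Choose a compact neighborhood $\mathcal K$ of this arc in $\Gamma$ on which $\nabla\lambda\ne0$, $\sigma(\lambda)$ is defined, and, if $j=2$, $Q(\lambda,0)<4$. On $\mathcal K$, the numbers $\sigma(\lambda)$ and $\delta$ have the same sign, and $|\sigma(\lambda)|\asymp|\delta|$.

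**Lemma B.3 (Capture).** *Let $\bar\sigma=\sigma(\lambda(\bar p))$. If $\iota$ and $\varepsilon$ are small, every trajectory satisfying (2) has a time $t_1=O(\log(1/\|x_0-\bar p\|))$ at which*

$$
\|p-\bar p\|+|s-\bar\sigma|+\omega\le C\varepsilon .
$$

*Proof.* For small $\varepsilon$, condition (2) gives $\|p_0-\bar p\|=O(\varepsilon)$, $r_0\asymp\|x_0-\bar p\|$, $s_0\le(2\iota)^j$ and $\omega_0\le4/\nu$. Let $\psi$ be the map of Proposition 2.3 at $\lambda(\bar p)$. We apply Lemma B.2 with $S$ larger than $4/\nu$ and the bound in Proposition 2.3(ii).

*Stage 1: growth.* Put $\Lambda=Q(\lambda(\bar p),0)-1>1$. At $q=\Lambda+1$, the factor in (9) is strictly less than $\Lambda$. By (7)–(9), there are thus constants $s_1>0$, $\Lambda_1>1$ and $\mu<1$, with $(2\Lambda)^js_1\le\bar\sigma/2$, such that

$$
\Lambda_1\le r^+/r\le2\Lambda,\qquad\omega^+\le\mu\omega+C\varepsilon
$$

whenever $s\le s_1$, $\omega\le4/\nu$, $p$ is near $\bar p$, and $\varepsilon$ is small.

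So $r$ grows geometrically, $\omega$ stays at most $4/\nu$, and $p$ moves by $O(\sum r_t^2)=O(\varepsilon^2)$. After $O(\log(\varepsilon/\|x_0-\bar p\|))$ steps, $s$ enters $[s_1,\bar\sigma/2]$. This takes at least $c\log(1/\iota)-C$ steps. At entry, $\omega$ is therefore below any prescribed $\omega_1>0$, provided $\iota$ and $\varepsilon$ are small.

*Stage 2: approach.* By Proposition 2.3(i)–(ii) and compactness, $\psi^n\to\bar\sigma$ uniformly on $[s_1,\bar\sigma/2]$. For fixed $n$, the first $n$ iterates of this interval stay in a compact subset of $(0,\infty)$. In particular, $|Q-1|$ is bounded below along them.

By (8)–(10) and induction, the true pair $(s,\omega)$ stays within $C_n(\omega_1+\varepsilon)$ of $(\psi^i(s),0)$ for $i\le n$. Choosing first $n$ and then $\omega_1$, we bring it into any prescribed neighborhood of $(\bar\sigma,0)$.

*Stage 3: contraction.* In a small fixed neighborhood of $(\bar\sigma,0)$, and while $\|p-\bar p\|=O(\varepsilon)$, Proposition 2.3(i) and (7)–(9) give

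$$
|s^+-\bar\sigma|\le\mu|s-\bar\sigma|+C(\omega+\varepsilon),\qquad\omega^+\le\mu\omega+C\varepsilon
$$

for some $\mu<1$. Thus $V=|s-\bar\sigma|+\frac{2C}{1-\mu}\omega$ satisfies $V^+\le\frac{1+\mu}2V+O(\varepsilon)$. After $O(\log(1/\varepsilon))$ steps, $V=O(\varepsilon)$. During Stages 2 and 3, $p$ moves by only $O(\varepsilon^2\log(1/\varepsilon))$. ∎

The attraction to the two-cycle degenerates as $\lambda\to\lambda_\star$. The next lemma shows that the errors vanish at least as fast. Put

$$
\Delta=s-\sigma(\lambda),\qquad \hat s=s+(j-1)\varepsilon,
$$

and consider the conditions

$$
r>0,\qquad\|w\|\le K_1r^2,\qquad|\Delta|\le K_2\,\varepsilon\,\hat s.\tag{T}
$$

By the mean value theorem, $Q-2=-B\Delta$, where $B=-\partial_sQ(\lambda,s')$ for some $s'$ between $s$ and $\sigma(\lambda)$.

**Lemma B.4 (Trapping).** *Choose $K_1$ large, then $K_2\ge K_1$ large, then $\varepsilon$ small. If $x$ satisfies (T) and $p\in\mathcal K$, then $x^+$ satisfies (T). Moreover, $|1-jBs|\le1-cs$.*

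*Proof.* In this proof, $c$ and $C$ are also independent of $K_1$ and $K_2$. For small $\varepsilon$, (T) gives $s\le2\max_{\mathcal K}\sigma+1$ and $\omega\le K_1r\le1$. So Lemma B.2 applies with a fixed $S$. For both values of $j$,

$$
r\le C\varepsilon,\qquad r+|\delta|\le C\hat s,\qquad r^2\le C\varepsilon s\hat s .
$$

The error in (8) is therefore $O(K_1\varepsilon\hat s)$. Since $B\asymp1$,

$$
r^+/r=1-B\Delta+O(K_1\varepsilon\hat s)=1+O(K_2\varepsilon\hat s).\tag{12}
$$

In particular, $r^+>0$. Also $q=2+O(K_2\varepsilon)$, so (9) gives $\|w^+\|\le((1-c)K_1+C)r^2$. This is at most $K_1(r^+)^2$ for large $K_1$ and small $\varepsilon$.

Next,

$$
jBs=-j\sigma\,\partial_sQ(\lambda,\sigma)+O(K_2\varepsilon).
$$

The first term is less than $2$ throughout $\mathcal K$. This follows from Proposition 2.3(i) when $\sigma>0$, and is immediate otherwise. By compactness, $cs\le jBs\le2-c$. Since $s$ is bounded, $|1-jBs|\le1-cs$.

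By (10), $\sigma(\lambda^+)-\sigma(\lambda)=O(r^2)=O(\varepsilon s\hat s)$. For small $\varepsilon$, we also have $\Delta^2\le\varepsilon\hat s$. Raising (12) to the power $j$ now gives

$$
\Delta^+=(1-jBs)\Delta+O(K_1\varepsilon s\hat s).
$$

For $K_2/K_1$ large, it follows that $|\Delta^+|\le K_2\varepsilon\hat s(1-cs/2)$. On the other hand, (12) gives

$$
\hat s^+\ge\hat s(1-CK_2\varepsilon s)\ge\hat s(1-cs/2).
$$

Hence $|\Delta^+|\le K_2\varepsilon\hat s^+$. ∎

**Lemma B.5 (Convergence).** *For suitable fixed $K_1,K_2$ and small $\varepsilon$, every $t\ge t_1$ satisfies (T), $p_t\in\mathcal K$, and $\|p_t-p_\star\|\le C(|\delta_t|+\varepsilon)$. Moreover, $r_t\to0$ and $x_t\to x_\infty\in\Gamma$, with*

$$
|\sigma(\lambda(x_\infty))|\le(j-1)K_2\varepsilon^2,\qquad\|x_\infty-p_\star\|=O(\varepsilon).\tag{13}
$$

*For $t\ge t_1$, we have $D_t=D(\lambda(p_t),s_t)+O(r_t)$ and*

$$
\frac\gamma2\|\nabla^2f(x_t)\|=\frac{M_0}{1+D_t}+(1+D_t)^{j-1}\bigl(M(x_t)-M_0\bigr)+O(r_t+|\Delta_t|).\tag{14}
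$$

*Proof.* At time $t_1$, we have $s\asymp1$ and $r\asymp\varepsilon$. Lemma B.3 therefore gives (T) for large $K_1,K_2$.

Fix $\tau'>\tau_\star$ such that $\phi([0,\tau'])$ lies in the interior of $\mathcal K$, and put $\tau_t=\sum_{i=t_1}^{t-1}h_i$. We show by induction that (T) holds, $p_t\in\mathcal K$, and $\tau_t\le\tau'$.

While these properties hold, (10) is an Euler step for $\phi$, with step $h_t=O(\varepsilon^2)$ and local error $O(\varepsilon h_t)$. The discrete Grönwall inequality gives

$$
\|p_t-\phi(\tau_t)\|\le C\varepsilon.\tag{15}
$$

By (T), $\sigma(\lambda(p_t))\ge s_t/2-K_2\varepsilon^2$, so $\lambda(\phi(\tau_t))\ge\lambda_\star-C\varepsilon$. The function $\lambda\circ\phi$ decreases at a rate bounded below, so $\tau_t\le\tau_\star+C\varepsilon$. Hence $\tau_{t+1}\le\tau'$. Then (15) extends to $t+1$ and gives $p_{t+1}\in\mathcal K$, while Lemma B.4 gives (T). This closes the induction.

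The same lower bound on the rate gives $|\tau_t-\tau_\star|\le C(|\delta_t|+\varepsilon)$, and hence the bound on $\|p_t-p_\star\|$.

Since $\sum h_t<\infty$, the sequence $p_t$ converges and $r_t\to0$. So $x_t$ converges to a point of $\Gamma$. Letting $s_t\to0$ in (T) proves (13).

Finally, $\|w\|=O(r^2)$ implies

$$
\nabla f(x)=\lambda ae+O(r^2),\qquad\nabla f(y)-\nabla f(x)=\alpha\lambda^2ae+O(r^2).
$$

Thus $D_t=D+O(r)$. We also have $\|\nabla^2f(x)\|=\lambda+O(r)$ and $M(x)-M_0=\lambda s+O(r)$. Multiplying $N(\lambda,s)=\gamma/2+O(|\Delta|)$ by $\lambda$ and using (3) gives (14). ∎

## C Proofs for Section 2

**Proof of Proposition 2.3.** We suppress $\lambda$ and put $n=N(0)/N(\sigma)=2/Q(\lambda,0)$. Then $0<n<1$, and $n>1/2$ if $j=2$.

*(i)* Concavity gives $\sigma N'(\sigma)\le N(\sigma)-N(0)$. Hence

$$
0<-j\sigma Q'(\sigma)=\frac{2j\sigma N'(\sigma)}{N(\sigma)}\le2j(1-n)<2 .
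$$

*(ii)* In the variable $z=(s/\sigma)^{1/j}$, the map is $z\mapsto|g(z)|$, where

$$
g(z)=G(z)-z,\qquad G(z)=zQ(\sigma z^j).
$$

We have $g(z)>z$ on $(0,1)$ and $g(z)<z$ on $(1,\infty)$. We claim that

$$
0<z<1<z'\le g(z)\quad\Longrightarrow\quad G(z')>G(z).\tag{16}
$$

For $j=1$, the function $G$ is strictly increasing, because $N$ is concave and $N(0)>0$.

For $j=2$, let $G_0(z)=4z/(1+z^2)$. Concavity and $n>1/2$ give

$$
\frac{N(\sigma z^2)}{N(\sigma)}\ge n+(1-n)z^2\ge\frac{1+z^2}2\qquad(z\le1),
$$

and both inequalities reverse for $z\ge1$. So $G\le G_0$ on $(0,1]$ and $G\ge G_0$ on $[1,\infty)$. Under the hypothesis of (16), $z'\le G_0(z)-z<1/z$. Since $G_0$ decreases on $[1,\infty)$,

$$
G(z')\ge G_0(z')>G_0(1/z)=G_0(z)\ge G(z).
$$

This proves (16).

Let $Z=\max_{[0,1]}g\ge1$. If $Z>1$, write $Z=g(z)$ with $z\in(0,1)$. For $z'\in(1,Z]$, (16) gives $g(z')>G(z)-Z=z>0$. In all cases, $g$ maps $(0,Z]$ into itself and fixes $0$.

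A two-cycle of $g$ would satisfy $z<1<z'=g(z)$ and $G(z)=z+z'=G(z')$, contradicting (16). We now use the theorem of Coppel (1955): if a continuous self-map of a compact interval has no point of least period two, then every orbit converges to a fixed point. A positive orbit cannot converge to $0$, since $g(z)>z$ on $(0,1)$. It therefore converges to $1$.

*(iii)* Here $G$ is increasing and $G(1)=2$. So $g(z)$ lies strictly between $z$ and $2-z$ for every positive $z\ne1$. Hence $\bigl||g(z)|-1\bigr|\le|g(z)-1|<|z-1|$. ∎

## D Proofs for Section 3

We use three constants. The first two follow by differentiating (3), and the third is the value at the threshold of $h\|\nabla\lambda\|^2/r^2$:

$$
\begin{aligned}
k&=\partial_\lambda Q(\lambda_\star,0)=\frac{2(1+2\theta)}{(1+\theta)\lambda_\star},\\
B_\star&=-\partial_sQ(\lambda_\star,0)=\frac4\gamma\Bigl[(1+\theta)^{j-1}+\frac{\theta}{(1+\theta)^2}\Bigr],\\
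m&=\frac{(1+\theta)\|\nabla\lambda(p_\star)\|^2}{\lambda_\star}.
\end{aligned}\tag{17}
$$

Note that $\sigma'(\lambda_\star)=k/B_\star$.

### D.1 The gradient scale

**Proof of Theorem 3.1.** Item (i) is (13) with $j=1$.

For (ii), condition (T) gives $s\asymp\sigma(\lambda)\asymp\delta>0$, so $r\asymp\varepsilon\delta$. By (10),

$$
\delta-\delta^+=h\bigl(\|\nabla\lambda\|^2+O(\varepsilon)\bigr)\asymp\varepsilon^2\delta^2.
$$

Thus $1/\delta^+-1/\delta\asymp\varepsilon^2$, and $\delta_t\asymp(1+\varepsilon^2(t-t_1))^{-1}$. It remains to note that $\|\nabla^2f(x)\|-\lambda_\star=\delta+O(r)\asymp\delta$ and $f(x)-f_\star\asymp r^2$.

For (iii), we have $|\Delta|\le K_2r$ and $r\asymp\|\nabla f(x)\|$, so (14) is (4). Since $N\le\ell+s$ for $j=1$, we also get $D\le\rho/N=2\rho/\gamma+O(\varepsilon)$. ∎

**Proof of Proposition 3.2.** The flow $\phi$ crosses the level $\lambda_\star$ transversally. Assumption 2.2 therefore holds for all base points near $\bar p$, with an endpoint that depends continuously on the base point. The constants in Lemmas B.3–B.5 can be chosen uniformly for these points: the same $\mathcal K$ works, and Stage 2 involves a fixed number of iterates of a map continuous in $\lambda$.

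Fix a small $\varrho>0$, and follow the gradient flow from $x_0$ until it is within $\varrho$ of $\bar p$. Near this compact arc, $\|\nabla f\|$ is bounded below. So $\alpha=O(\varepsilon)$, $\eta\asymp\varepsilon$, and $x^+=x-\eta(\nabla f(x)+O(\varepsilon))$, with constants depending on $\varrho$. By Grönwall's inequality, some iterate lies within $2\varrho$ of $\bar p$ when $\varepsilon$ is small.

Near $\Gamma$ we have $w=0$, and $x^+-x=-qa(e+O(|a|))$. Every step has length at most $\gamma\varepsilon$, so $q\le1/4$ as long as $|a|\ge8\gamma\varepsilon$. The gradient of the signed distance $a$ is $e$, and $\pi$ is constant along normal lines. Hence

$$
a^+=a-qa(1+O(|a|)),\qquad\|p^+-p\|=O(qa^2)\le C\varrho\,(|a|-|a^+|).
$$

For fixed $\varepsilon$, $q$ is bounded below. So $|a|$ decreases until $s\le9\gamma$, while $p$ stays within $O(\varrho)$ of $\bar p$.

Now (8) gives $s^+=\psi(s)+O(\varepsilon)$, and (10) gives $\|p^+-p\|=O(\varepsilon^2)$. Suppose that $s\ge\iota/2$ and that $s$ is outside the neighborhood of $\sigma$ used in Stage 3 of Lemma B.3. By Proposition 2.3(iii) and compactness, $|s-\sigma|$ then drops by a fixed amount. After a bounded number of steps, one of two cases occurs.

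- The value $s$ lies in that neighborhood. We continue from Stage 3.
- We have $s<\iota/2$. The iterate then either lies on $\Gamma$ or satisfies (2) with $\nu=1$ at its own projection.

Unless an iterate lies on $\Gamma$, the conclusions of Theorem 3.1 thus hold with a base point within $O(\varrho)$ of $\bar p$. Since $\varrho$ is arbitrary, $x_\infty\to p_\star$ as $L_1\to\infty$. ∎

**Proof of Theorem 3.3.** Here $L_1$ is fixed, and constants may depend on it. Put $b=B_\star L_1$. By (17), $L_{\rm c}=2\sqrt{km}/B_\star$, so $L_1-L_{\rm c}$ has the sign of $b^2-4km$.

Let $x$ be near $p_\star$, with $r>0$ and $\omega\le1$. Put $\vartheta=\omega+\|x-p_\star\|$. Since $s=L_1r$, Lemma B.2 gives

$$
\begin{aligned}
r^+&=r\bigl(1+k\delta-br+O(\vartheta(r+|\delta|))\bigr),\\
\delta^+&=\delta-r^2(m+O(\vartheta)),\\
\|w^+\|&\le(1-c)\|w\|+Cr^2 .
\end{aligned}\tag{18}
$$

For $z=\delta/r$, we have $z^+-z=(\delta^+-zr^+)/r^+$. Therefore

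$$
z^+=z-r\bigl[R(z)+O(\vartheta(1+z^2))\bigr],\qquad R(z)=kz^2-bz+m.\tag{19}
$$

*(i)* The roots of $R$ satisfy $0<z_-<z_+<b/k$. Choose $z_-<z_1<z_+<z_2<b/k$, and consider the open set

$$
\Omega=\bigl\{r>0,\quad z_1<z<z_2,\quad\|w\|<Kr^2,\quad\|p-p_\star\|+Kr<\varrho\bigr\}.
$$

It is nonempty because $\nabla\lambda(p_\star)\ne0$, and it lies in $U$ for small $\varrho$. We show that it is forward invariant when $K$ is large and then $\varrho$ is small.

On $\Omega$, we have $\vartheta=O(\varrho)$ and $kz-b\le kz_2-b<0$. So (18) gives $r-Cr^2\le r^+\le r-cr^2$. The condition on $w$ is preserved by (18). The last condition is preserved because $\|p^+-p\|\le Cr^2\le K(r-r^+)$. By (19), $z$ moves by $O(r)$, increases near $z_1$, and decreases near $z_2$. It therefore stays in $(z_1,z_2)$.

Along an orbit in $\Omega$, we have $\sum r_t^2<\infty$. Hence $p_t$ converges, $r_t\to0$, and $\delta_t=z_tr_t\to0$. Thus $\Omega\subset\mathcal E(U)$.

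*(ii)* Now $R(z)\ge c(1+z^2)$ for all $z$. Take $U$ small and $x_0\in\mathcal E(U)$.

*Step 1: the orbit satisfies $r_t\le\|w_t\|$ for all $t$.* Otherwise, $r>0$ and $\omega<1$ at some time. By (18), $r^+>0$ and $\omega^+\le(1-c/2)\omega+Cr$. So these properties persist, and $\omega_t\to0$.

From some time on, $\vartheta$ is small. Then $\delta_t$ decreases strictly to $0$, so $z_t>0$. By (19), $z^+\le z-\frac c2r(1+z^2)$. Summing gives $\sum r_t(1+z_t^2)<\infty$, and hence $\sum(r_t+\delta_t)<\infty$.

By (18), the product of the ratios $r_{t+1}/r_t$ then converges to a positive number. This contradicts $r_t\to0$.

*Step 2: such orbits form a null set.* By Step 1, $\|v_t\|\le3\|w_t\|$. Lemma B.1 then gives $\|w_{t+1}\|\le\mu\|w_t\|$, with $\mu<1$ independent of small $U$. So $\mathcal E(U)$ is contained in the Borel set $E$ of points whose orbits stay in $U$ and satisfy $\|v_t\|\le3\mu^t\|v_0\|$ for all $t$.

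Use $(p,a,w)$ as coordinates, with a chart for $p$ and an orthonormal frame for $w$. Take $U$ convex in these coordinates. The CS-SAM map has a locally Lipschitz Jacobian, because $g\mapsto g/(L_0+L_1\|g\|)$ does.

By Lemma B.1, the Jacobian at a point of $\Gamma$ is block diagonal. Its blocks are the identity, the scalar $1-Q(\lambda(p),0)$, which is close to $-1$, and a matrix of norm at most $\mu$. At other points of $U$, the Jacobian differs from this by $O(\|v\|)$.

Take two points of $E$ that differ only in $a$. Let $\mathsf p_t,\mathsf a_t,\mathsf w_t$ be the norms of the coordinate differences along their orbits, and let $\Sigma_t$ be their sum. By the mean value inequality,

$$
\begin{aligned}
\mathsf p_{t+1}&\le\mathsf p_t+\zeta\mu^t\Sigma_t,\\
\mathsf w_{t+1}&\le\mu\,\mathsf w_t+\zeta\mu^t\Sigma_t,\\
\mathsf a_{t+1}&\ge(1-\zeta)\mathsf a_t-\zeta\mu^t\Sigma_t,
\end{aligned}
$$

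where $\zeta\to0$ as $U$ shrinks. Choose $U$ so that $7\zeta<1-\mu$.

The inequality $\mu^t\mathsf p_t+\mathsf w_t\le\mathsf a_t$ holds at $t=0$. If it holds at time $t$, then $\mu^t\Sigma_t\le2\mathsf a_t$, and

$$
\mu^{t+1}\mathsf p_{t+1}+\mathsf w_{t+1}\le(\mu+4\zeta)\mathsf a_t\le(1-3\zeta)\mathsf a_t\le\mathsf a_{t+1}.
$$

By induction, $\mathsf a_t\ge(1-3\zeta)^t\mathsf a_0$. But $\mathsf a_t=O(\mu^t)$, so $\mathsf a_0=0$. Thus $E$ meets each line in the $a$ direction at most once. By Fubini's theorem, it is null. ∎

### D.2 The loss scale

**Proof of Theorem 3.4.** Convergence and the bound on $\|x_\infty-p_\star\|$ are part of Lemma B.5. Item (iii) is (14), since $r+|\Delta|=O(\varepsilon)$.

To compute the limit, we refine Lemma B.4. Constants may now depend on $K_1$ and $K_2$. Put $u=s+K_3\varepsilon^2$, where $K_3\ge1$ will be chosen below. For $t\ge t_1$, condition (T) and $r=\varepsilon\sqrt s$ give

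$$
|\Delta|\le C(\varepsilon s+\varepsilon^2),\qquad r+|\delta|+|B-B_\star|\le Cu,\qquad\Delta^2\le C\varepsilon u,
$$

with $C$ independent of $K_3$. The error in (8) is $O(\varepsilon u)$, so

$$
s^+-s=-2Bs\Delta+O(\varepsilon su).\tag{20}
$$

By Lemma B.5, $\|p-p_\star\|=O(s+\varepsilon)$. Hence (10) gives

$$
\sigma(\lambda^+)-\sigma(\lambda)=-\varepsilon^2s\Bigl(\frac{km}{B_\star}+O(s+\varepsilon)\Bigr).
$$

Set $\Delta_\star=\varepsilon^2km/(2B_\star^2)$. Subtracting the last two displays yields

$$
\Delta^+-\Delta_\star=(1-2Bs)(\Delta-\Delta_\star)+O(\varepsilon su),
$$

and $|1-2Bs|\le1-cs$ by Lemma B.4.

By (20), $u^+\ge u\bigl(1-Cs(\varepsilon+1/K_3)\bigr)$. This is at least $u(1-cs/2)$ for large $K_3$ and small $\varepsilon$. For large $K_4$, the inequality

$$
|\Delta-\Delta_\star|\le K_4\varepsilon u
$$

is therefore preserved by each step. It holds at $t_1$, where $s\asymp1$ and $\Delta=O(\varepsilon)$.

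Letting $t\to\infty$ gives $\sigma(\lambda(x_\infty))=-\Delta_\star+O(\varepsilon^3)$. Since $\sigma'(\lambda_\star)=k/B_\star$,

$$
\lambda(x_\infty)-\lambda_\star=-\frac{\varepsilon^2m}{2B_\star}+O(\varepsilon^3).
$$

Substituting $\varepsilon^2=2/H_1$ and (17) proves (i).

Finally, (8) gives

$$
\frac{r_{t+1}}{r_t}\to Q(\lambda(x_\infty),0)-1=1-\Theta(1/H_1).
$$

Item (ii) now follows from (11). ∎
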